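\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{Half a Rotation on Each Side:\\ A Short Proof of the SVD Jacobian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SVD projection onto $\SO(3)$ sends a matrix $M = U\Sigma V^\top$ of positive determinant to $UV^\top$.
The main theorem of \citet{choy2026} states that its Jacobian has rank $3$ and nonzero singular values $2/(s_i+s_j)$, where the $s_i$ are the singular values of $M$.
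The usual proofs differentiate an implicitly defined factorization and solve for the derivatives of its factors.
We instead choose coordinates in which the projection is explicit: if $Q$ is a rotation and $H$ is positive definite, then $QHQ$ projects to $Q^2$.
One differentiation of this identity gives the smoothness of the projection and all nine eigenpairs of its Jacobian, with no matrix equation to solve.
The singular values need not be distinct.
The argument also covers $\det(M)<0$, where it shows that the spectrum stated by \citet{choy2026} needs correction.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A network that predicts a rotation often outputs an unconstrained matrix $M \in \R^{3\times 3}$, which is then projected onto $\SO(3)$ by an SVD~\citep{levinson2020}.
If the projection is part of training, every gradient passes through its Jacobian $J$.
\citet[Theorem~1]{choy2026} determines the spectrum of $J$ when $\det(M)>0$ and $s_1>s_2>s_3>0$, and uses it to argue for projecting only at inference.

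That proof passes through the derivatives of the singular vectors, whose poles at $s_i=s_j$ cancel at the end.
A shorter, classical proof differentiates the polar decomposition and solves a Lyapunov equation.
Both perturb $M$ and then work out how its factors respond.

We go in the other direction: we move the factors, so that the projection is known from the start.
The key choice is to \textbf{apply half of the rotation on each side of $\Sigma$}.
If $Q_t$ turns the $(i,j)$ plane at unit speed, the input $Q_t\Sigma Q_t$ and its projection $Q_t^2$ start out in the same direction, at speeds in the ratio $(s_i+s_j):2$.
This gives:
\begin{itemize}
    \item a proof of the full theorem, smoothness included, from the spectral theorem, the inverse function theorem and the chain rule (\Cref{thm:spectrum});
    \item by the same argument, the spectrum for $\det(M)\le 0$, and a counterexample to Corollary~1 of \citet{choy2026} (\Cref{cor:negative}, \Cref{rem:counterexample}).
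\end{itemize}
Our contribution is the proof. The formulas themselves have a long history.

\section{Related Work}
\label{sec:related}

\paragraph{Differentiating the SVD.}
\citet{choy2026} builds on the SVD Jacobian of \citet{papadopoulo2000}.
\citet{levinson2020} derive the backward pass with denominators $s_i+s_j$ and observe that $s_3$ changes sign when $\det(M)<0$.
They also discuss the equivariance, smoothness and discontinuities of the projection.
In computer graphics, the eigenvalues $2/(s_i+s_j)$ and their ``twist'' eigenmatrices are known from \citet{smith2019}; see also \citet{kim2020}.

\paragraph{Differentiating the polar decomposition.}
The value $2/(s_2+s_3)$ for the norm of $J$ goes back to the perturbation theory of the real polar factor~\citep{barrlund1990,kenney1991}.
The simplest earlier route to the spectrum that we know is the Lyapunov equation for the derivative of that factor, recalled by \citet[Section~5]{gawlik2016}.
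Related formulas appear in \citet{bisson2024} and \citet{parkina2026}.
We compare our proof with this route in \Cref{sec:comparison}.
One can also use the general formula for the derivative of a nearest-point projection~\citep{feppon2017,noferini2026}, after computing the Weingarten map of $\SO(3)$.

\paragraph{Ideas that we reuse.}
Symmetric directions lie in the null space because small symmetric perturbations preserve positive definiteness; this argument appears in \citet[Lemma~7]{gawlik2016}.
Applying the inverse function theorem to $(Q,H)\mapsto QH$ is a textbook way to show that the polar decomposition is smooth.
Differentiating an equivariance relation is likewise a standard device, for instance in isotropic elasticity.
What we add is the two-sided map $(Q,H)\mapsto QHQ$, whose derivative is already diagonal. We have not seen it used for this purpose.

\section{Preliminaries}
\label{sec:prelim}

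\subsection{The SVD Projection}

Let $M=U\Sigma V^\top$ be an SVD, with $\Sigma=\diag(s_1,s_2,s_3)$ and $s_1\ge s_2\ge s_3\ge 0$.
For $\det(M)>0$ the projection is $g(M)=UV^\top$.
It equals $M(M^\top M)^{-1/2}$, so the choice of SVD does not matter.
If $H$ is symmetric positive definite and $P,Q$ are orthogonal with $\det(PQ)=1$, then
\begin{equation}\label{eq:factor}
    g(PHQ)=PQ .
\end{equation}
Indeed, an orthogonal diagonalization $H=WDW^\top$ gives the SVD $PHQ=(PW)D(W^\top Q)$.

\subsection{Symmetric and Antisymmetric Directions}

We give $\R^{3\times3}$ the Frobenius inner product, so that $\mathrm{vec}$ is an isometry onto $\R^9$.
The $9\times 9$ Jacobian $J=\partial\,\mathrm{vec}(g(M))/\partial\,\mathrm{vec}(M)$ is then the derivative of $g$ at $M$, acting on matrices.

Every matrix is uniquely $S+A$ with $S$ symmetric and $A$ antisymmetric.
These two subspaces are orthogonal and have dimensions $6$ and $3$.
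The matrices $K_{ij}=e_ie_j^\top-e_je_i^\top$, $i<j$, are an orthogonal basis of the second.
The map $X\mapsto X\Sigma+\Sigma X$ multiplies the $(i,j)$ entry by $s_i+s_j$, so
\begin{equation}\label{eq:twist}
    K_{ij}\Sigma+\Sigma K_{ij}=(s_i+s_j)K_{ij}.
\end{equation}

\section{The Jacobian Spectrum: One Identity, One Derivative}
\label{sec:main}

\subsection{Positive Determinant}

The following is Theorem~1 of \citet{choy2026}, without the assumption of distinct singular values.

\begin{theorem}[Spectrum of the projection Jacobian]\label{thm:spectrum}
Let $M=U\Sigma V^\top\in\R^{3\times3}$ have $\det(M)>0$ and singular values $s_1\ge s_2\ge s_3>0$.
Then $g$ is smooth near $M$, and
\begin{equation}\label{eq:eigen}
    J(USV^\top)=0 \quad (S \text{ symmetric}),
    \qquad
    J(UK_{ij}V^\top)=\frac{2}{s_i+s_j}\,UK_{ij}V^\top \quad (i<j).
\end{equation}
Hence $J$ has rank $3$ and nullity $6$, and its nonzero singular values are
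\[
    \frac{2}{s_1+s_2}\;\le\;\frac{2}{s_1+s_3}\;\le\;\frac{2}{s_2+s_3}.
\]
In particular, $\norm{J}_2=2/(s_2+s_3)\le 1/s_3$, and the condition number (the ratio of the extreme nonzero singular values) is $\kappa(J)=(s_1+s_2)/(s_2+s_3)$.
\end{theorem}

\begin{proof}
Define $F:\R^{3\times3}\to\R^{3\times3}$ by $F(S+A)=Ue^{A}(\Sigma+S)e^{A}V^\top$, so that $F(0)=M$.
The matrix $e^A$ is a rotation, and $\Sigma+S$ is positive definite for small $S$. So near $0$, \eqref{eq:factor} gives
\begin{equation}\label{eq:key}
    g\bigl(F(S+A)\bigr)=Ue^{2A}V^\top .
\end{equation}
The derivative of $F$ at $0$ is $S+A\mapsto U(S+A\Sigma+\Sigma A)V^\top$. By \eqref{eq:twist}, it sends
\[
    S\mapsto USV^\top, \qquad K_{ij}\mapsto (s_i+s_j)\,UK_{ij}V^\top ,
\]
and is therefore invertible.
By the inverse function theorem $F$ has a smooth local inverse, so \eqref{eq:key} shows that $g$ is smooth near $M$.
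The derivative at $0$ of the right side of \eqref{eq:key} sends
\[
    S\mapsto 0, \qquad K_{ij}\mapsto 2\,UK_{ij}V^\top ,
\]
and the chain rule gives \eqref{eq:eigen}.
Since $X\mapsto UXV^\top$ is an isometry, \eqref{eq:eigen} provides an orthogonal eigenbasis of $J$.
The eigenvalues are nonnegative, so they are the singular values.
\end{proof}

\begin{remark}[Repeated singular values]
When $\det(M)>0$, the projection stays smooth as two singular values cross, even if $U$ and $V$ do not.
The jump in $UV^\top$ described in the remark on singular value switching in \citet{choy2026} therefore does not occur there.
\end{remark}

\subsection{Negative or Zero Determinant}

For general $M$, the projection onto $\SO(3)$ is
\begin{equation}\label{eq:general}
    g(M)=U\,\diag\bigl(1,1,\det(UV^\top)\bigr)\,V^\top .
\end{equation}
The proof above used only \eqref{eq:factor} for $H$ near $\Sigma$ and the positivity of the sums $s_i+s_j$.
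Both survive when $s_3$ is replaced by $-s_3$, provided $s_2>s_3$.

\begin{corollary}[The case $\det(M)\le0$]\label{cor:negative}
Let $\det(M)\le0$. If $s_2>s_3$, then $g$ is smooth near $M$, and $J$ has rank $3$ and nonzero singular values
\[
    \frac{2}{s_1+s_2}\;\le\;\frac{2}{s_1-s_3}\;\le\;\frac{2}{s_2-s_3}.
\]
If $s_2=s_3$, no choice of the value $g(M)$ makes $g$ continuous at $M$.
\end{corollary}

The details are in \Cref{app:negative}.

\begin{remark}[The sign of the determinant matters]\label{rem:counterexample}
\Cref{cor:negative} agrees with the denominators found by \citet[Section~3.2]{levinson2020}.
It contradicts Corollary~1 of \citet{choy2026}, which asserts the same spectrum for both signs of $\det(M)$.
Take $M=\diag(3,2,-1)$ and $Q_t=e^{tK_{23}}$.
At $t=0$ the curve $Q_tMQ_t$ has velocity $K_{23}$, and its projection $Q_t^2$ has velocity $2K_{23}$.
Thus $\norm{J}_2\ge2$, whereas the asserted value is $2/3$.
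The cause is a sign in the solution of the $2\times2$ system in Section~3.2 of that paper, which is reused in its Appendix~A: both numerators should be sums rather than differences.
\end{remark}

\section{Comparison With Earlier Proofs}
\label{sec:comparison}

Here is the Lyapunov proof in the shortest form that we know.
Reduce to $M=\Sigma$, and show that the polar factors in $M=RH$ depend smoothly on $M$.
Differentiate $M=RH$ to get $\dd M=\dd R\,\Sigma+\dd H$.
Differentiate $R^\top R=\Id$ to see that $\dd R$ is antisymmetric.
Eliminate $\dd H$ by subtracting the transpose, which leaves
\[
    \dd R\,\Sigma+\Sigma\,\dd R=\dd M-\dd M^\top .
\]
Solve for $\dd R$, and evaluate the solution on symmetric and antisymmetric inputs.
\Cref{tab:comparison} lists the steps that our proof removes.

\begin{table}[ht]
\caption{What each proof of \Cref{thm:spectrum} requires.}
\label{tab:comparison}
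\centering
\small
\begin{tabular}{llll}
\toprule
 & \textbf{SVD differential} & \textbf{Lyapunov equation} & \textbf{This paper} \\
\midrule
Unknown derivatives & $\dd U,\ \dd\Sigma,\ \dd V$ & $\dd R,\ \dd H$ & only $J$ \\
Constraints differentiated & $U^\top U=V^\top V=\Id$ & $R^\top R=\Id,\ H=H^\top$ & none \\
Equations derived and solved & three $2\times2$ systems & one matrix equation & none \\
Smoothness & separate input & separate input & same computation \\
Repeated singular values & excluded & allowed & allowed \\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

\paragraph{Why half on each side?}
The usual polar coordinates $e^A(\Sigma+S)$ also make the projection explicit.
However, their derivative sends $K_{ij}$ to
\[
    K_{ij}\Sigma=\frac{s_i+s_j}{2}\,K_{ij}+\frac{s_j-s_i}{2}\,\bigl(e_ie_j^\top+e_je_i^\top\bigr),
\]
which mixes the two subspaces.
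Removing the symmetric term is the elimination step of the Lyapunov proof.
In $\Sigma K_{ij}$ that term has the opposite sign, so rotating equally on both sides cancels it in advance.

\paragraph{Limitations.}
The Lyapunov proof is already short, and it shares the elementary identity \eqref{eq:twist} with ours.
The saving consists of the steps in \Cref{tab:comparison}; we obtain no new formula for the backward pass.
We do not examine the results of \citet{choy2026} on Gram-Schmidt orthogonalization or on training dynamics.

\section{Conclusion}
\label{sec:conclusion}

In the coordinates $Ue^A(\Sigma+S)e^AV^\top$, the SVD projection forgets $S$ and doubles $A$.
Forgetting $S$ accounts for the six zero singular values of the Jacobian, and doubling $A$ for the numerator $2$.
The denominators $s_i+s_j$ are the factors by which the coordinates stretch the three antisymmetric directions.

\appendix

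\section{Proof of Corollary~\ref{cor:negative}}
\label{app:negative}

Nothing in this appendix is needed for \Cref{thm:spectrum}.

\paragraph{Step 1: $g$ is well defined when $s_2>s_3$.}
The eigenspaces of $M^\top M$ with eigenvalue $s^2>s_3^2$ span a plane.
On each of them, the rotation \eqref{eq:general} acts as $v\mapsto Mv/s$, whichever SVD is used.
A rotation of $\R^3$ is determined by its restriction to a plane.

\paragraph{Step 2: Extending \eqref{eq:factor}.}
Let $P,Q\in\SO(3)$, and let $H=WDW^\top$ with $W$ orthogonal and $D=\diag(h_1,h_2,h_3)$, where $h_1\ge h_2\ge h_3$.
We claim that
\begin{equation}\label{eq:factor_signed}
    g(PHQ)=PQ \qquad\text{whenever } h_2+h_3>0 .
\end{equation}
If $h_3>0$, this is \eqref{eq:factor}.
Otherwise $h_2>-h_3\ge0$.
With $E=\diag(1,1,-1)$, the factorization $PHQ=(PWE)(ED)(W^\top Q)$ is then an ordered SVD to which Step~1 applies.
The product of its outer factors has determinant $-1$, so \eqref{eq:general} gives $g(PHQ)=(PWE)E(W^\top Q)=PQ$.

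\paragraph{Step 3: The spectrum.}
Let $\det(M)\le0$.
Negating the third columns of $U$ and $V$ where necessary, write
\[
    M=U\tilde\Sigma V^\top, \qquad U,V\in\SO(3), \qquad \tilde\Sigma=\diag(s_1,s_2,-s_3).
\]
Suppose that $s_2>s_3$.
By continuity of eigenvalues, $H=\tilde\Sigma+S$ satisfies $h_2+h_3>0$ for all small symmetric $S$.
The pairwise sums of the diagonal entries of $\tilde\Sigma$ are $s_1+s_2$, $s_1-s_3$ and $s_2-s_3$, all positive.
The proof of \Cref{thm:spectrum} therefore applies with $\tilde\Sigma$ in place of $\Sigma$ and \eqref{eq:factor_signed} in place of \eqref{eq:factor}.
It gives smoothness and the stated spectrum.

\paragraph{Step 4: The discontinuity.}
Suppose instead that $s_2=s_3$, and let $Q_t=e^{tK_{23}}$.
Now $K_{23}\tilde\Sigma=-\tilde\Sigma K_{23}$, so $Q_t\tilde\Sigma Q_t=\tilde\Sigma$.
For each fixed $t$, the matrices $UQ_t(\tilde\Sigma+\varepsilon\Id)Q_tV^\top$ thus tend to $M$ as $\varepsilon\downarrow0$.
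The two smallest eigenvalues of $\tilde\Sigma+\varepsilon\Id$ sum to $2\varepsilon>0$, so by \eqref{eq:factor_signed} these matrices all project to $UQ_t^2V^\top$.
This value depends on $t$, so $g$ has no limit at $M$. \qed

\end{document}
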